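\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ap}{\overline{\mathcal A^+}}
\newcommand{\Am}{\overline{\mathcal A^-}}
\newcommand{\Io}{\overline{\mathcal I^\circ}}
\newcommand{\Ip}{\overline{\mathcal I^+}}
\newcommand{\Imm}{\overline{\mathcal I^-}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The optimal dimension-free rate of damped modified B-semismooth Newton methods for $\ell_1$-penalized quadratic minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
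\maketitle

\begin{abstract}
Hans and Raasch proposed a modified B-semismooth Newton method for strongly convex functionals with an $\ell_1$-penalty and proved its global convergence, without a global rate. We determine the best rate that damping can give this method independently of the dimension. Let the smooth part be quadratic with condition number at most $\kappa$. With an explicit thresholding parameter, an explicit constant stepsize and a tie-breaking rule which is unnecessary for small residuals, every step multiplies the residual norm by at most $(\kappa-1)/(\kappa+1)$. Conversely, there are problems with $2N+2$ unknowns on which no choice of stepsizes in $(0,1]$ beats this rate during the first $N$ steps, up to an arbitrarily small relative error. The optimal worst-case rate is therefore exactly the contraction factor of iterative soft thresholding. For Armijo stepsizes and strongly convex functionals with bounded Lipschitz continuous Hessian, we bound the number of steps independently of the dimension. Finally, two examples in the plane show that without strict complementarity the method may converge only linearly, even if all steps are full Newton steps.
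\end{abstract}

\section{Introduction}

This paper deals with the speed of Newton-type methods for the problem
\begin{equation}\label{eq:min}
\min_{u\in\R^n}\; g(u)+\sum_{k=1}^n w_k|u_k|,
\end{equation}
where $g$ is smooth and strongly convex and $w_k\ge w_0>0$. The main example is Tikhonov regularization with sparsity constraints, $g(u)=\frac12\|Ku-f\|^2$ with injective $K$. Throughout, $\|\cdot\|$ is the Euclidean norm. For every $\gamma>0$, the minimizer $u^*$ is the only zero of the residual
\begin{equation}\label{eq:F}
F(u):=u-S_{\gamma w}\big(u-\gamma\nabla g(u)\big),
\end{equation}
where $S_{\gamma w}$ is soft thresholding with thresholds $\gamma w_k$. If the eigenvalues of $\nabla^2g$ lie in $[c_1,c_2]$, then iterative soft thresholding $u\mapsto u-F(u)$ \cite{DDD} with $\gamma=2/(c_1+c_2)$ is a contraction with constant
\[
q:=\frac{\kappa-1}{\kappa+1},\qquad \kappa:=\frac{c_2}{c_1}.
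\]
Accelerated variants reach a relative accuracy $tol$ in $O(\sqrt\kappa\log(1/tol))$ steps \cite{Ne13}.

Griesse and Lorenz \cite{GL} applied a local semismooth Newton method to \eqref{eq:F}. Following Pang \cite{Pa90}, Hans and Raasch damped it by an Armijo search on $\|F\|^2$ \cite{HR15}. The convergence proof for the resulting method, \texttt{BSSN}, needs a condition on the accumulation point. In \cite{HR}, they removed this condition by modifying the index sets in the manner of \cite{Pa91}. The modified method, \texttt{modBSSN}, converges globally, and it converges locally quadratically if $g$ is three times continuously differentiable and $u^*$ is strictly complementary. A third method, \texttt{hybridBSSN}, switches from the first method to the second.

These results do not say how long the damped phase lasts. The global convergence theorems that we know for this family of methods, including that for the polyhedral Newton-min method \cite{DFG25}, are qualitative. Global rates are available for Newton methods which are interleaved with thresholding steps \cite{PSB}, where they are inherited from those steps. Concerning lower bounds, Dussault, Frappier and Gilbert \cite{DFG19} showed that a damped Newton-min scheme may need $n$ steps on Fathi's symmetric positive definite complementarity problem, whose condition number grows with $n$. The growth of iteration counts under mesh refinement is studied in \cite{PH}.

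Here we fix the condition number, leave the dimension free, and find the exact answer for quadratic $g$. For
\[
\gamma=\gamma_*:=\frac1{\sqrt{c_1c_2}}\qquad\text{and the stepsize}\qquad t_*:=\frac{4\kappa}{(\kappa+1)^2},
\]
each modified Newton step multiplies $\|F\|$ by at most $q$ (Theorem \ref{th:upper}). This holds for all starting vectors if one kind of exact tie in the index sets is broken in a prescribed way, and for the unchanged direction of \cite{HR} if the initial residual norm is at most $(c_1^{-1}+c_2^{-1})w_0$. Conversely, we construct problems with $2N+2$ unknowns on which the first $N$ steps cannot beat the factor $q^N$, up to an arbitrarily small relative error (Theorem \ref{th:lower}). One problem serves for all three methods, all stepsizes in $(0,1]$ and all parameters $\gamma$ above a given positive bound. A second construction starts at the zero vector and loses a factor of two. Thus, in the worst case, these Newton methods need as many steps as plain thresholding. For the Armijo rule and general $g$, we prove a dimension-free bound on the number of steps of \texttt{modBSSN} (Theorem \ref{th:armijo}).

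We also show that the local results of \cite{HR} need strict complementarity. On a quadratic problem in two unknowns, \texttt{modBSSN} may reject the full step forever. On an analytic problem in two unknowns, it may accept every full step and still converge only linearly. The latter is a counterexample to \cite[Theorem 14]{HR} as it is stated there.

The following hypothesis, which is (A1) of \cite{HR}, is in force throughout.

\begin{assumption}\label{ass}
The functional $g$ is twice differentiable, $c_1I\preceq\nabla^2g(u)\preceq c_2I$ for all $u$ with $0<c_1<c_2$, and $\nabla^2g$ is Lipschitz continuous in the spectral norm with constant $L\ge0$. For quadratic $g$ we take $L=0$.
\end{assumption}

Monotonicity of the subdifferential of the penalty gives
$\langle F(u)-\gamma(\nabla g(u)-\nabla g(u^*)),\,u-F(u)-u^*\rangle\ge0$, and hence the standard error bound $\gamma c_1\|u-u^*\|\le(1+\gamma c_2)\|F(u)\|$. In particular, the level sets of $\|F\|$ are compact, which is the other hypothesis of \cite{HR}.

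Section \ref{sec:descent} recalls the methods and estimates the residual along the modified direction. Section \ref{sec:global} contains the matching upper and lower bounds. Degenerate minimizers are the subject of Section \ref{sec:local}.

\section{The modified Newton direction and its descent property}\label{sec:descent}

\subsection{The B-semismooth Newton methods}

We write $v^\pm=v^\pm(u):=\gamma(\nabla g(u)\pm w)$. Then $v_k^-<v_k^+$, and $F_k(u)$ is the median
\[
F_k(u)=\med\{v_k^-,u_k,v_k^+\}.
\]
The modified index sets of \cite{HR} are
\begin{align*}
\Ap&=\{k: v_k^+<u_k,\ u_k\ge0\},\\
\Io&=\{k: v_k^-<u_k<v_k^+,\ v_k^-\le0\le v_k^+\},\\
\Ip&=\{k: u_k=v_k^+\}\cup\{k: v_k^+<u_k<0\}\cup\{k: v_k^-<u_k<v_k^+<0\},
\end{align*}
and the sets $\Am$, $\Imm$ obtained from $\Ap$, $\Ip$ by the reflection $(v_k^-,u_k,v_k^+)\mapsto(-v_k^+,-u_k,-v_k^-)$. These five sets partition $\{1,\dots,n\}$. The \emph{modified direction} $d$ at $u$ is defined, with $e:=\gamma\nabla^2g(u)d$, by
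\begin{equation}\label{eq:dir}
\begin{aligned}
F_k(u)+e_k&=0, &&k\in\Ap\cup\Am,\\
u_k+d_k&=0, &&k\in\Io,\\
\min\{u_k+d_k,\,F_k(u)+e_k\}&=0, &&k\in\Ip,\\
\max\{u_k+d_k,\,F_k(u)+e_k\}&=0, &&k\in\Imm,
\end{aligned}
\end{equation}
see \cite[Section 2.1]{HR}. This is the optimality system of a strictly convex quadratic program, so it has exactly one solution. The \emph{unmodified direction}, used by \texttt{BSSN}, solves the same system with $\Ap$, $\Io$, $\Ip$ replaced by $\{v_k^+<u_k\}$, $\{v_k^-<u_k<v_k^+\}$, $\{u_k=v_k^+\}$, and likewise for the reflected sets.

The iteration is $u^{(j+1)}=u^{(j)}+t_jd^{(j)}$ with $t_j\in(0,1]$. Given $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$, the Armijo rule takes the largest $t_j\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{eq:armijo}
\|F(u^{(j)}+t_jd^{(j)})\|^2\le(1-2\sigma t_j)\|F(u^{(j)})\|^2 .
\end{equation}
Algorithm \texttt{modBSSN} combines this rule with the modified direction.

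One kind of tie needs separate attention. Let
\[
\mathcal E(u):=\{k: 0<v_k^-<v_k^+=u_k\}\cup\{k: u_k=v_k^-<v_k^+<0\}.
\]
In \cite{HR}, these indices belong to $\Ip$ and $\Imm$. We say that the \emph{tie rule} is used if they are moved to $\Ap$ and $\Am$, respectively. The set $\mathcal E(u)$ is empty wherever $F$ has no tie and wherever $\|F(u)\|_\infty\le2\gamma w_0$. It is also empty at all iterates of all examples below.

\subsection{An estimate along the modified direction}

We define
\[
\Lambda:=\max\Big\{\gamma c_2,\frac1{\gamma c_1}\Big\}\ge\sqrt\kappa,\qquad m:=\frac12\Big(\Lambda+\frac1\Lambda\Big)>1 .
\]
The spectrum of $H=\gamma\nabla^2g(u)$ lies in $[1/\Lambda,\Lambda]$. Hence $(H-\Lambda I)(H-\Lambda^{-1}I)\preceq0$, that is,
\begin{equation}\label{eq:sector}
\|x\|^2+\|Hx\|^2-2m\langle x,Hx\rangle\le0\qquad\text{for all }x\in\R^n .
\end{equation}
For $\gamma=\gamma_*$ we have $\Lambda=\sqrt\kappa$, $m^{-2}=t_*$ and $1-m^{-2}=q^2$.

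We first show that the effect of a kink in one component is controlled by the contribution of that component to \eqref{eq:sector}.

\begin{lemma}\label{lem:scalar}
Let $d$ be the modified direction at $u$, with or without the tie rule, let $0\le t\le1/m$, and put
\begin{align*}
f_k(t)&:=\med\{v_k^-+te_k,\ u_k+td_k,\ v_k^++te_k\},\\
Q_k&:=d_k^2+e_k^2-2md_ke_k+(m^2-1)F_k(u)^2 .
\end{align*}
Then $Q_k\ge0$ and $|d_k|\le m|F_k(u)|+\sqrt{Q_k}$. If $k\notin\mathcal E(u)$, or the tie rule is used, or $t\sqrt{Q_k}\le2\gamma w_k$, then
\[
|f_k(t)|\le\max\big\{(1-t)|F_k(u)|,\ t\sqrt{Q_k}\big\}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$ and write $f=F_k(u)$, $u(t)=u+td$ and $v^\pm(t)=v^\pm+te$. By reflection, we may assume $k\in\Ap\cup\Io\cup\Ip$. On $\Io\cup\Ip$ we have $f=u$ or $f<u<0$. So \eqref{eq:dir} shows that at least one of the following alternatives holds, and we fix one that does.
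\begin{itemize}
\item[(A)] $e=-f$. With $h:=d+mf$ we have $Q=h^2$ and $u(t)=u-tmf+th$.
\item[(B)] $d=-u$ and $|u|\le|f|$. With $h:=e+mu$ we have $Q=h^2+(m^2-1)(f^2-u^2)\ge h^2$ and $v^\pm(t)=v^\pm-tmu+th$.
\end{itemize}
This proves the first two claims. Let $B:=\max\{(1-t)|f|,t\sqrt Q\}$. We use $0\le tm\le1$ and
\[
\min\{u(t),v^+(t)\}\le f(t),\qquad f(t)\le v^+(t),\qquad f(t)\le\max\{u(t),v^-(t)\}.
\]

Let $k\in\Ap$, possibly by the tie rule, and take (A). Then $f=v^+$ and $u\ge\max\{f,0\}\ge tmf$. Thus $v^+(t)=(1-t)f$ and $u(t)\ge th$, which gives $|f(t)|\le B$.

Let $k\in\Io$ and take (B). Then $u(t)=(1-t)f$ and
\[
v^-\le\min\{u,0\}\le tmu\le\max\{u,0\}\le v^+ .
\]
Thus $v^-(t)\le th\le v^+(t)$, which again gives $|f(t)|\le B$.

Let $k\in\Ip$. Then $f=\min\{u,v^+\}$, $d\ge-u$ and $e\ge-f$. Both $u(t)$ and $v^+(t)$ are therefore at least $(1-t)f$, so $f(t)\ge-B$. For the upper bound there are four cases.
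\begin{itemize}
\item (A) holds and $f=v^+$. Then $f(t)\le v^+(t)=(1-t)f$.
\item (A) holds and $f\ne v^+$. Then $v^-<f=u<0$, so $v^-(t)\le(1-t)f$ and $u(t)=(1-tm)f+th\le th$.
\item (B) holds and $k\notin\mathcal E$. Then $v^-\le\min\{u,0\}$, so $v^-(t)\le th$, and $u(t)=(1-t)u\le B$.
\item (B) holds and $k\in\mathcal E$. Then $f=u=v^+>0$ and $v^-(t)-u(t)=-2\gamma w+t(h-(m-1)u)\le0$ by hypothesis. Hence $f(t)\le u(t)=(1-t)f$.
\end{itemize}
In each case $f(t)\le B$.
\end{proof}

The sign conditions used on $\Ap$ and $\Io$ are precisely what the modification of the index sets provides. Summation over $k$ now gives an estimate on an interval of stepsizes which, under the tie rule, does not depend on the distance to the kinks.

\begin{lemma}\label{lem:descent}
The modified direction satisfies $\|d\|\le\Lambda\|F(u)\|$. Let $0\le t\le1/m$, and suppose that the tie rule is used, or $\mathcal E(u)=\emptyset$, or $tm\|F(u)\|\le2\gamma w_0$. Then
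\begin{equation}\label{eq:descent}
\|F(u+td)\|\le\Big(\sqrt{1-2t+m^2t^2}+2\gamma Lm^2t^2\|F(u)\|\Big)\|F(u)\| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:sector}, we have $\sum_kQ_k\le(m^2-1)\|F(u)\|^2$. Lemma \ref{lem:scalar} yields
\[
\|d\|\le\big(m+\sqrt{m^2-1}\big)\|F(u)\|=\Lambda\|F(u)\|.
\]
All $Q_k$ are nonnegative, so $\sqrt{Q_k}\le m\|F(u)\|$, and the last part of Lemma \ref{lem:scalar} applies to every $k$. Therefore
\[
\sum_kf_k(t)^2\le(1-t)^2\|F(u)\|^2+t^2\sum_kQ_k\le(1-2t+m^2t^2)\|F(u)\|^2 .
\]
The median is $1$-Lipschitz in the maximum norm. Hence the distance between $F(u+td)$ and $(f_k(t))_k$ is at most
\[
\gamma\|\nabla g(u+td)-\nabla g(u)-t\nabla^2g(u)d\|\le\tfrac12\gamma Lt^2\|d\|^2 .
\]
Since $\Lambda\le2m$, we obtain \eqref{eq:descent}.
\end{proof}

The first assertion replaces the constant $C(n)$ of \cite[Lemma 11]{HR} by $\Lambda$.

\section{Global convergence speed}\label{sec:global}

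\subsection{Upper bounds for the modified method}

\begin{theorem}\label{th:upper}
Let $g$ be quadratic and $\gamma=\gamma_*$. Use the modified direction with $t_j=t_*$, or with $t_j$ minimizing $\|F(u^{(j)}+td^{(j)})\|$ over $t\in(0,1]$. Suppose that the tie rule is used or that $\|F(u^{(0)})\|\le(c_1^{-1}+c_2^{-1})w_0$. Then
\[
\|F(u^{(j+1)})\|\le\frac{\kappa-1}{\kappa+1}\,\|F(u^{(j)})\|\qquad\text{for all }j\ge0 .
\]
\end{theorem}

\begin{proof}
For $L=0$ and $t=t_*=m^{-2}$, the factor in \eqref{eq:descent} is $\sqrt{1-m^{-2}}=q$. The condition $tm\|F(u)\|\le2\gamma w_0$ reads $\|F(u)\|\le2m\gamma_*w_0=(c_1^{-1}+c_2^{-1})w_0$, and it passes from each iterate to the next.
\end{proof}

The next theorem covers Algorithm \texttt{modBSSN} exactly as it is defined in \cite{HR}, for any $\gamma$ and any starting vector.

\begin{theorem}\label{th:armijo}
Let $\chi:=4\gamma L+1/(2m\gamma w_0)$, or $\chi:=4\gamma L$ if the tie rule is used. For $0<tol<\|F(u^{(0)})\|$, the iterates of $\mathtt{modBSSN}$ satisfy $\|F(u^{(j)})\|\le tol$ as soon as
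\[
j\ge\frac{m^2}{\beta\sigma(1-\sigma)}\Big(\ln\frac{\|F(u^{(0)})\|}{tol}+\chi\|F(u^{(0)})\|\Big).
\]
\end{theorem}

\begin{proof}
Let $R_j:=\|F(u^{(j)})\|>0$, $\nu:=m^2(1+\chi R_j)\ge1$ and $0<t\le(1-\sigma)/\nu$. Then $t\le1/m$, and without the tie rule we have $tmR_j\le1/(m\chi)\le2\gamma w_0$. Lemma \ref{lem:descent} and $\sqrt{1+x}\le1+x/2$ give
\[
\|F(u^{(j)}+td^{(j)})\|\le(1-s)R_j,\qquad s:=t-\tfrac12\nu t^2\in[0,t].
\]
Since $(1-s)^2\le1-2t+2\nu t^2\le1-2\sigma t$, the stepsize $t$ satisfies \eqref{eq:armijo}. Consequently $t_j\ge\beta(1-\sigma)/\nu$. Moreover, \eqref{eq:armijo} implies $R_{j+1}\le(1-\sigma t_j)R_j$. As long as the residual is nonzero, $\ln R_j+\chi R_j$ therefore decreases in each step by at least
\[
\sigma t_j(1+\chi R_j)\ge\beta\sigma(1-\sigma)/m^2 .
\]
While $R_j>tol$, the total decrease is less than $\ln(R_0/tol)+\chi R_0$.
\end{proof}

\subsection{A lower bound for all stepsizes}

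We prescribe a sequence of Newton points which the iteration has to pass one by one, and afterwards we fit a quadratic functional to them. Problems which reveal their coordinates one at a time are familiar from lower bounds for gradient methods \cite{Ne04}. Fitting a function to prescribed data is the technique of performance estimation \cite{DT,BHG}. In our construction, one index enters the active set while another one leaves it. This pairing makes the data compatible with a symmetric Hessian of fixed condition number.

Partition $\{1,\dots,n\}$ into nonempty blocks $S_0,\dots,S_N$, and give each index type I or type II. With a pair $(x,y)\in\R^n\times\R^n$ we associate the vectors $p,r$ defined by
\[
(p_k,r_k):=(y_k,x_k)\quad\text{for type I},\qquad (p_k,r_k):=(x_k,y_k)\quad\text{for type II}.
\]
For a single point $u$, they refer to the pair $(u,\nabla g(u)+w)$. We call pairs $(x^i,y^i)$, $0\le i\le N+1$, a \emph{chain} if each $p^i$ is constant on each block and if, for $k\in S_s$,
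\begin{equation}\label{eq:chain}
\begin{aligned}
&p_k^i\ge0,\quad r_k^i=0 &&\text{for } i<s,\quad\text{with }p_k^{s-1}>0\text{ if }s\ge1,\\
&p_k^i<0,\quad r_k^i=0 &&\text{for } i=s,\\
&p_k^i=0,\quad r_k^i>0 &&\text{for } i>s.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:chain}
Let $(x^i,y^i)$ be a chain and $\gamma_{\min}>0$. Suppose that $g$ is quadratic and that, for all $i$,
\[
\nabla g(x^i)+w=y^i,\qquad 2w_0>\|y^i\|_\infty+\|x^i\|_\infty/\gamma_{\min}.
\]
Start at $u^{(0)}=x^0$ and use in step $j$ any parameter $\gamma_j\ge\gamma_{\min}$, either of the two directions, and any $t_j\in(0,1]$. Then $u^{(j)}\in\conv\{x^0,\dots,x^j\}$ for $0\le j\le N+1$.
\end{lemma}

\begin{proof}
Let $u\in\conv\{x^0,\dots,x^{N+1}\}$, $y=\nabla g(u)+w$ and $\gamma\ge\gamma_{\min}$. As $\nabla g$ is affine, $y$ is the corresponding convex combination of the $y^i$. Hence $v_k^-=\gamma(y_k-2w_k)<-|u_k|$ and
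\begin{equation}\label{eq:onesided}
F_k(u)=\min\{u_k,\gamma y_k\}.
\end{equation}
Since $r_k\ge0$, the numbers $u_k$ and $y_k$ are never both negative. So the modified and unmodified index sets agree. For $\hat x=u+d$ and $\hat y=\nabla g(\hat x)+w$, system \eqref{eq:dir} becomes
\begin{equation}\label{eq:target}
\hat y_k=0\ \text{ if }\gamma y_k<u_k,\qquad \hat x_k=0\ \text{ if }u_k<\gamma y_k,\qquad \min\{\hat x_k,\hat y_k\}=0\ \text{ if }u_k=\gamma y_k .
\end{equation}

For $1\le s\le N+1$, we say that $u$ is at stage $s$ if $u\in\conv\{x^0,\dots,x^s\}$, $p\le0$ on $S_0,\dots,S_{s-1}$, and $p>0$ on $S_s$, where $S_{N+1}:=\emptyset$. We claim that $(\hat x,\hat y)=(x^s,y^s)$ then solves \eqref{eq:target}.

On the blocks before $S_s$ we have $p_k\le0\le r_k$. Here \eqref{eq:target} requires $p_k^s=0$, or $\min\{p_k^s,r_k^s\}=0$ in case of a tie. Both hold by \eqref{eq:chain}. On the other blocks we have $r_k=0\le p_k$. If $p_k>0$, the requirement is $r_k^s=0$, which holds. A tie can occur only in a block after $S_s$, where $p_k^s\ge0=r_k^s$. This proves the claim, and uniqueness gives $d=x^s-u$.

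The next iterate $(1-t)u+tx^s$ lies in $\conv\{x^0,\dots,x^s\}$ and has $p\le0$ on the blocks before $S_s$. If $p>0$ on $S_s$, it is again at stage $s$. Otherwise $p\le0$ on all of $S_s$, and it is at stage $s+1$, because $p_k\ge tp_k^s>0$ on $S_{s+1}$. Since $x^0$ is at stage $1$, the lemma follows by induction.
\end{proof}

The next lemma is a special case of \cite[Theorem 3.3]{BHG}, in which the matrix can be written down. For matrices $X,Y$ of equal size and $\mu>0$, let
\[
G_\mu:=2\mu X^\top Y-X^\top X-Y^\top Y .
\]

\begin{lemma}\label{lem:interp}
Let $c_1c_2=1$ and $m=(c_1+c_2)/2$. If $X^\top Y$ is symmetric and $G_m\succ0$, there is a symmetric matrix $M$ with $MX=Y$ and $c_1I\preceq M\preceq c_2I$.
\end{lemma}

\begin{proof}
Put $Z:=Y-c_1X$ and $W:=Z^\top X$. Then $W$ is symmetric and $G_m=(c_2-c_1)W-Z^\top Z$. Hence $W\succ0$ and $\|ZW^{-1/2}\|^2\le c_2-c_1$. The matrix $M:=c_1I+ZW^{-1}Z^\top$ has the required properties.
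\end{proof}

We come to our main result. The minimizer is called \emph{strictly complementary} if $u_k^*\ne v_k^\pm(u^*)$ for all $k$, a property which does not depend on $\gamma$.

\begin{theorem}\label{th:lower}
Let $0<c_1<c_2$, $N\ge2$, $\delta\in(0,1)$ and $0<\gamma_{\min}\le\gamma_*$. In each of the two cases below, there is a problem \eqref{eq:min} with quadratic $g$, $c_1I\preceq\nabla^2g\preceq c_2I$, and a strictly complementary minimizer, such that the stated bound holds for all stepsizes $t_j\in(0,1]$, all parameters $\gamma_j\ge\gamma_{\min}$ and either direction in each step.
\begin{itemize}
\item[(i)] The dimension is $n=2N+2$, and there is a starting vector $u^{(0)}\ne u^*$ with
\[
\|F(u^{(j)})\|\ge(1-\delta)\,q^j\,\|F(u^{(0)})\|,\qquad 0\le j\le N,
\]
where $F$ is formed with any fixed $\gamma\ge\gamma_{\min}$.
\item[(ii)] The dimension is $n=2N$, the starting vector is $u^{(0)}=0\ne u^*$, and
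\[
\|F(u^{(j)})\|\ge\tfrac12\,q^j\,\|F(0)\|,\qquad 0\le j\le N,
\]
where $F$ is formed with $\gamma_*$.
\end{itemize}
The weights are all equal, and their common value can be taken arbitrarily large without changing the iterates or their residuals.
\end{theorem}

\begin{proof}
Replacing $(g,w,\gamma)$ by $(\gamma_*g,\gamma_*w,\gamma/\gamma_*)$ changes neither $F$ nor the directions. So we may assume $c_1c_2=1$ and $\gamma_*=1$, and we put $m=(c_1+c_2)/2=(1-q^2)^{-1/2}$. Choose $\lambda\in(0,q)$, and let $\mu:=(1-\lambda^2)^{-1/2}<m$. Then $\mu^2-1=\mu^2\lambda^2$.

In both cases we construct a chain which depends continuously on a parameter $\varepsilon>0$ and has a limit for $\varepsilon=0$. Let $X$ and $Y$ have the columns $x^{i+1}-x^i$ and $y^{i+1}-y^i$, numbered by $i=0,\dots,N$. We shall verify that
\begin{equation}\label{eq:goal}
X^\top Y\text{ is symmetric for all }\varepsilon,\qquad X\text{ is injective and }G_\mu\succeq0\text{ for }\varepsilon=0 .
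\end{equation}
It follows that $G_m=\frac m\mu G_\mu+(\frac m\mu-1)(X^\top X+Y^\top Y)\succ0$ for $\varepsilon=0$, and hence for small $\varepsilon>0$. We take $M$ from Lemma \ref{lem:interp}, large equal weights $w_k=w_0$, and
\[
g(u):=\tfrac12\langle u-x^0,M(u-x^0)\rangle+\langle y^0-w,u\rangle .
\]
Then $\nabla g(x^i)+w=y^i$ for all $i$, and Lemma \ref{lem:chain} applies. The map $\nabla g+w$ does not depend on $w_0$. By \eqref{eq:chain} and \eqref{eq:onesided}, $x^{N+1}$ is the minimizer and is strictly complementary.

\emph{Pair blocks.} A pair block $S_s$ with data $\alpha_s,\eta_s>0$ consists of one index of each type. For both indices we set
\begin{equation}\label{eq:pair}
(p_k^i,r_k^i):=\begin{cases}(\varepsilon,0),&i<s,\\(-\eta_s,0),&i=s,\\(0,\alpha_s),&i>s.\end{cases}
\end{equation}
The matrices $X^\top Y$ and $G_\mu$ are sums of contributions of the blocks. The two rows of $Y$ belonging to a pair block are the two rows of $X$ in reverse order. So a pair block contributes a symmetric matrix to $X^\top Y$.

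For $\varepsilon=0$ and $s\ge1$, these two rows of $X$ are $(0,\alpha_s)$ and $(-\eta_s,\eta_s)$ in the columns $s-1,s$, and zero elsewhere. The contribution to $G_\mu$, in the rows and columns $s-1,s$, is
\begin{equation}\label{eq:contribution}
2\begin{pmatrix}-\eta_s^2&\eta_s^2-\mu\alpha_s\eta_s\\ \eta_s^2-\mu\alpha_s\eta_s&2\mu\alpha_s\eta_s-\alpha_s^2-\eta_s^2\end{pmatrix},
\end{equation}
which equals $2\eta_s^2\diag(-1,\lambda^2)$ if $\eta_s=\mu\alpha_s$. For $s=0$, only the lower right entry is present.

\emph{Case (i).} All blocks are pair blocks, with
\[
(\alpha_0,\eta_0):=(\mu,1),\qquad(\alpha_s,\eta_s):=(\lambda^s,\mu\lambda^s),\quad1\le s\le N .
\]
The rows of $X$ of type I form the matrix $\diag(\alpha_0,\dots,\alpha_N)$, so $X$ is injective. Block $S_0$ contributes $2(\mu^2-1)=2\eta_1^2$ to the entry $(0,0)$ of $G_\mu$. Since $\eta_{s+1}=\lambda\eta_s$ for $1\le s<N$, the contributions \eqref{eq:contribution} telescope to $G_\mu=\diag(0,\dots,0,2\lambda^2\eta_N^2)$. This proves \eqref{eq:goal}.

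For $j\le N$, Lemma \ref{lem:chain} gives $u^{(j)}=\sum_{i\le j}\theta_ix^i$ with convex weights $\theta_i$. At this point, $p_k\le\varepsilon-\theta_s\eta_s$ for $k\in S_s$, $s\le j$. By \eqref{eq:onesided}, we have $F_k\le\gamma p_k$ for type I and $F_k\le p_k$ for type II. Also $\|F(x^0)\|=\sqrt{1+\gamma^2}$. With the Cauchy--Schwarz inequality, we obtain
\[
\frac{\|F(u^{(j)})\|}{\|F(x^0)\|}\ge\Big(\sum_{s\le j}\theta_s^2\eta_s^2\Big)^{1/2}-\varepsilon\sqrt n\ge\Big(\sum_{s\le j}\eta_s^{-2}\Big)^{-1/2}-\varepsilon\sqrt n .
\]
The last sum equals $1+(1-\lambda^2)\sum_{s=1}^j\lambda^{-2s}=\lambda^{-2j}$. The quotient is therefore at least $\lambda^j-\varepsilon\sqrt n$. It remains to choose first $\lambda$ close to $q$ and then $\varepsilon$ small.

\emph{Case (ii).} The blocks $S_2,\dots,S_N$ are pair blocks with $(\alpha_s,\eta_s):=(\lambda^s,\mu\lambda^s)/\sqrt8$, except that we set $p_k^0:=0$ on them. This affects neither their symmetry nor \eqref{eq:contribution}. The blocks $S_0$ and $S_1$ consist of one index of type I each. With $\eta_0:=1$, $\eta_1:=\mu\lambda/\sqrt2$ and $\tau:=\eta_1/\mu$, these two components are
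\[
\begin{array}{c|ccc}
 &i=0&i=1&i\ge2\\\hline
x^i&(0,0)&(\mu,0)&(\mu+\tau(\eta_1+\varepsilon),\,\tau)\\
y^i&(-1,\varepsilon)&(0,-\eta_1)&(0,0)
\end{array}
\]
This is a chain with $x^0=0$ and $\|F(0)\|=1$. The first two rows of $X$ and $Y$ vanish outside the columns $0,1$, where they are
\[
X'=\begin{pmatrix}\mu&\tau(\eta_1+\varepsilon)\\0&\tau\end{pmatrix},\qquad
Y'=\begin{pmatrix}1&0\\-\eta_1-\varepsilon&\eta_1\end{pmatrix}.
\]
The matrix $X'^\top Y'=\diag(\mu,\tau\eta_1)$ is symmetric. The rows of $X$ of type I form an invertible triangular matrix. For $\varepsilon=0$, the identities $\mu\tau=\eta_1$ and $\mu^2-1=2\eta_1^2$ give
\[
2\mu X'^\top Y'-X'^\top X'-Y'^\top Y'=\diag(\eta_1^2,\tau^2\eta_1^2)=\diag(\eta_1^2,2\eta_2^2).
\]
Adding the pair blocks, we find $G_\mu=\diag(\eta_1^2,0,\dots,0,2\lambda^2\eta_N^2)$, which proves \eqref{eq:goal}. As in case (i),
\[
\|F(u^{(j)})\|\ge\Big(\sum_{s\le j}\frac1{|S_s|\eta_s^2}\Big)^{-1/2}-\varepsilon\sqrt n .
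\]
The sum is at most $1+4(1-\lambda^2)\sum_{s=1}^j\lambda^{-2s}=4\lambda^{-2j}-3$. Since $(4q^{-2j}-3)^{-1/2}>q^j/2$, the claim follows for $\lambda$ close to $q$ and small $\varepsilon$.
\end{proof}

By a \emph{damping strategy} we mean a parameter $\gamma$, depending only on $c_1$ and $c_2$, together with any rule for the stepsizes $t_j\in(0,1]$. The rule may be nonmonotone and may use all data of the problem, including its solution.

\begin{corollary}\label{cor:minimax}
For the modified direction with the tie rule and every $N\ge1$,
\[
\min_{\text{damping strategies}}\ \sup\ \frac{\|F(u^{(N)})\|}{\|F(u^{(0)})\|}=\Big(\frac{\kappa-1}{\kappa+1}\Big)^N .
\]
The supremum runs over all dimensions, all quadratic $g$ with $c_1I\preceq\nabla^2g\preceq c_2I$, all positive weights and all $u^{(0)}\ne u^*$. The minimum is attained by $\gamma=\gamma_*$ and $t_j=t_*$. Without the tie rule, the same holds if the supremum is restricted by $\|F(u^{(0)})\|\le(c_1^{-1}+c_2^{-1})w_0$.
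\end{corollary}

\begin{proof}
Combine Theorem \ref{th:upper} with Theorem \ref{th:lower}(i), applied with at least $N$ steps, $\gamma_{\min}=\min\{\gamma,\gamma_*\}$, large $w_0$ and $\delta\to0$.
\end{proof}

\begin{remark}
Since $\ln(1/q)\le2/(\kappa-1)$, each of \texttt{BSSN}, \texttt{modBSSN} and \texttt{hybridBSSN} needs in the worst case at least $\frac{\kappa-1}2\ln(1/tol)$ steps to reduce the residual by a factor $tol$. For quadratic $g$, $\gamma=\gamma_*$ and the tie rule, Theorem \ref{th:armijo} has $\chi=0$ and $m^2\le\kappa$. In this setting the Armijo rule attains the optimal order $\kappa\ln(1/tol)$ for large $\kappa$.
\end{remark}

\begin{remark}
The distance to the minimizer obeys a similar lower bound. In case (i), the type I components of $u^{(j)}$ vanish on $S_j,\dots,S_N$. Hence $\|u^{(j)}-u^*\|^2\ge\mu^2(\lambda^{2j}-\lambda^{2N+2})$ for $1\le j\le N$, while $\|u^{(0)}-u^*\|^2\le2\mu^2+N\varepsilon^2$. With a sufficiently long chain, $\lambda$ close to $q$ and small $\varepsilon$, we get $\|u^{(j)}-u^*\|\ge\frac12q^j\|u^{(0)}-u^*\|$ for any prescribed number of steps.
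\end{remark}

\section{Local convergence speed at degenerate minimizers}\label{sec:local}

In Theorem \ref{th:lower}, the dimension grows with the number of steps. We now fix the problem and drop strict complementarity.

\subsection{Quadratic functionals}

Close to the minimizer, stepsizes of order $1/m$ are accepted, instead of $1/m^2$.

\begin{theorem}\label{th:localupper}
Let $g$ be quadratic. For all $u$ in a neighborhood of $u^*$, the modified direction satisfies
\[
\|F(u+td)\|\le(1-t)\|F(u)\|,\qquad0\le t\le\frac1{m+1}.
\]
Hence $\mathtt{modBSSN}$ eventually satisfies $\|F(u^{(j+1)})\|\le\big(1-\frac{\beta\sigma}{m+1}\big)\|F(u^{(j)})\|$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:descent}, the segment from $u$ to $u+d$ is close to $u^*$ if $u$ is. Put $x:=u+d-u^*$ and $y:=\gamma\nabla^2g\,x$. In view of \eqref{eq:sector}, it suffices to show for each $k$ that
\begin{equation}\label{eq:localscalar}
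F_k(u+td)^2\le(1-t)^2F_k(u)^2+t^2(x_k^2+y_k^2-2mx_ky_k).
\end{equation}
If $u_k^*\ne v_k^\pm(u^*)$, then $F_k$ is affine near $u^*$ and $k\in\Ap\cup\Am\cup\Io$. Here \eqref{eq:dir} gives $x_ky_k=0$ and $F_k(u+td)=(1-t)F_k(u)$.

Otherwise we may assume $u_k^*=v_k^+(u^*)=0$, by reflection. We drop the index and write $v=v_k^+$, $f=\min\{u,v\}$ and
\[
f(t):=F_k(u+td)=\min\{(1-t)u+tx,\ (1-t)v+ty\}.
\]
On $\Ap$ we have $f=v$, $y=0$ and $u\ge0$, so $|f(t)|\le\max\{(1-t)|f|,t|x|\}$. This implies \eqref{eq:localscalar}. On $\Io$, the roles of $(u,x)$ and $(v,y)$ are exchanged. On $\Ip$ we have $x\ge0$ and $y\ge v-f\ge0$, with $x=0$ or $y=v-f$. If $xy=0$, then
\[
(1-t)f\le f(t)\le(1-t)\max\{u,v\}\le(1-t)|f|,
\]
and \eqref{eq:localscalar} holds again.

There remains the case $u<v<0$, $x>0$, $y=v-u$. By homogeneity, let $u=-1$, so that $0<y<1$. With $z:=\min\{tx,y\}$ we have $f(t)=z-(1-t)$, and \eqref{eq:localscalar} reads
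\[
z^2-2(1-t)z\le t^2(x^2+y^2-2mxy).
\]
For $z=tx$, this follows from $mty\le mt\le1-t$. For $z=y$, the right-hand side is at least $-t^2(m^2-1)y^2$, and the inequality follows from $y<1$ and $1+t^2(m^2-1)\le2(1-t)$.

Finally, $(1-t)^2\le1-2\sigma t$ on $[0,1]$. The iterates converge to $u^*$ by Theorem \ref{th:armijo}, so eventually $t_j\ge\beta/(m+1)$, and \eqref{eq:armijo} gives the last claim.
\end{proof}

For $\gamma=\gamma_*$, this is a rate $1-c/\sqrt\kappa$ with $c=\beta\sigma/2$. The following example shows that the order $\kappa^{-1/2}$ is sharp. We denote by $\Pi$ the exchange of the two coordinates of $\R^2$, and we take $w_1=w_2>0$.

\begin{theorem}\label{th:neverfull}
There is a constant $C=C(\beta)$ with the following property. If $\gamma c_1\le1/C$ and $\gamma c_2\ge1$, there are a quadratic $g$ on $\R^2$ with $c_1I\preceq\nabla^2g\preceq c_2I$, a number $\lambda\in(1-C\gamma c_1,1)$ and an open set $U$ with $u^*\in\overline U$, such that $\mathtt{modBSSN}$, started in $U$, never accepts a full step and
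\[
\lim_{j\to\infty}\frac{\|u^{(j+1)}-u^*\|}{\|u^{(j)}-u^*\|}=\lim_{j\to\infty}\frac{\|F(u^{(j+1)})\|}{\|F(u^{(j)})\|}=\lambda .
\]
\end{theorem}

\begin{proof}
Let $a:=\max\{3,1/(1-\beta)\}$, and let $t$ be the power of $\beta$ with $3\gamma c_1\le t<3\gamma c_1/\beta$. By taking $C\ge3a/\beta$ large, we make $t$ as small as needed below. Put
\[
\lambda:=1-at,\qquad b:=\frac{1-t-\lambda^2}t=2a-1-a^2t,\qquad\bar u:=(-b,1),\qquad\bar v:=-(1-t,\lambda).
\]
Let $H$ be the symmetric matrix with eigenvectors $(1,1)$, $(1,-1)$ and eigenvalues
\[
h_+:=\frac{1-t+\lambda}{b-1},\qquad h_-:=\frac{1-t-\lambda}{b+1}=\frac{(a-1)t}{2a-a^2t}.
\]
Then $H\bar u=\bar v$ and $H\Pi=\Pi H$. As $t\to0$, we have $h_+\to1/(a-1)\le\frac12$. So $\gamma c_1\le t/3\le h_-\le h_+\le1\le\gamma c_2$ for small $t$. We define
\[
g(u):=\frac1{2\gamma}\langle u,Hu\rangle-\langle w,u\rangle .
\]
Then $u^*=0$ and $v^+=Hu$. Near $0$, we have $F(u)=\min\{u,Hu\}$, and the iteration is positively homogeneous and commutes with $\Pi$. We may thus compute at $\bar u$ with this formula for $F$ and rescale afterwards.

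We have $\bar u_1<\bar v_1<0$ and $\bar v_2<0<\bar u_2$. So $1\in\Ip$, $2\in\Ap$ and $F(\bar u)=-(b,\lambda)$. Let $d:=-H^{-1}F(\bar u)$. By the choice of $b$, we have $\bar v+t(b,\lambda)=\lambda\Pi\bar v$, and therefore
\[
\bar u+td=\lambda\Pi\bar u,\qquad d=\tfrac1t\big(\lambda+b,\,-\lambda b-1\big).
\]
Since $\bar u_1+d_1>0$, the vector $d$ solves \eqref{eq:dir}. The stepsize $t$ satisfies \eqref{eq:armijo} strictly, because $\lambda^2<\lambda<1-2\sigma t$. For a trial stepsize $t'\in[t/\beta,1]$,
\[
-F_2(\bar u+t'd)\ge-\bar u_2-t'd_2\ge\frac{\lambda b+1}\beta-1 .
\]
As $t\to0$, the right-hand side tends to $2a/\beta-1\ge2a$, while $\|F(\bar u)\|\to\sqrt{(2a-1)^2+1}<2a$. So all larger trial stepsizes increase the residual, and the Armijo rule selects $t$.

All these inequalities are strict. On an open cone around $\bar u$, one step followed by $\Pi$ is therefore the linear map
\[
Tu=\Pi\big(u-tH^{-1}(u_1,(Hu)_2)\big),\qquad T\bar u=\lambda\bar u .
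\]
In the coordinates $v=Hu$, the map $\Pi T$ is triangular, and
\[
|\det T|=(1-t)\Big|1-\frac t2\Big(\frac1{h_+}+\frac1{h_-}\Big)\Big|\longrightarrow\frac1{a-1}\le\frac12\qquad(t\to0).
\]
For small $t$, the second eigenvalue of $T$ thus has modulus less than $\lambda$. Let $\tilde u$ be a corresponding eigenvector. For small $s_0,\xi_0>0$, the set
\[
U:=\{s(\bar u+\xi\tilde u):0<s<s_0,\ |\xi|<\xi_0\}
\]
lies in the cone and is invariant under $T$. For $u^{(0)}\in U$ we get $u^{(j)}=\Pi^jT^ju^{(0)}$, and $\lambda^{-j}T^ju^{(0)}$ converges to a positive multiple of $\bar u$. Both limits follow.
\end{proof}

From the same starting vectors, \texttt{BSSN} finds $u^*$ in one step, since its Newton point $x$ satisfies $x_1=(Hx)_2=0$. This agrees with the local exactness result of Fischer and Kanzow \cite{FK}.

\subsection{Linear convergence with full steps}

Theorem 14 of \cite{HR} asserts quadratic convergence whenever $g$ is three times continuously differentiable and eventually $t_j=1$. Under these hypotheses, \eqref{eq:armijo} gives the linear rate $\sqrt{1-2\sigma}$ for the residual. No better rate holds in general.

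\begin{theorem}\label{th:unit}
Let $\gamma>0$ and $0<\lambda<\sqrt{1-2\sigma}$. There are a real analytic $g$ on $\R^2$ satisfying Assumption \ref{ass} with $\kappa=7$ and an open set $U$ with $u^*\in\overline U$, such that $\mathtt{modBSSN}$, started in $U$, takes $t_j=1$ for all $j$ and
\[
\lim_{j\to\infty}\frac{\|u^{(j+1)}-u^*\|}{\|u^{(j)}-u^*\|}=\lambda .
\]
\end{theorem}

\begin{proof}
Let
\[
H:=\begin{pmatrix}2&-\lambda\\-\lambda&2\end{pmatrix}^{-1},\qquad
g(u):=\frac1\gamma\Big(\frac12\langle u,Hu\rangle+\frac16\sum_{k=1}^2(\sin u_k-u_k)\Big)-\langle w,u\rangle .
\]
The spectrum of $\gamma\nabla^2g$ lies in $[\frac16,\frac76]$, the third derivatives are bounded, and the problem is invariant under $\Pi$. We have $u^*=0$ and $v:=v^+(u)=Hu+\frac16(\cos u_k-1)_k$. Near $0$, we have $F=\min\{u,v\}$, and $u\mapsto v$ is a diffeomorphism with $u=H^{-1}v+O(\|v\|^2)$. Define
\[
U:=\{u:0<v_2<s_0,\ -\xi v_2<v_1<0\},
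\]
where first $\xi>0$ and then $s_0>0$ are chosen small. The constants in the $O$-terms below do not depend on these two numbers.

Let $u\in U$, $s:=v_2$ and $\omega:=|v_1|+s^2\le(\xi+s_0)s$. Then $u=s(-\lambda,2)+O(\omega)$. Hence $u_1<v_1<0$ and $0<v_2<u_2$. So $1\in\Ip$, $2\in\Ap$ and
\begin{equation}\label{eq:Fexample}
F(u)=(u_1,v_2)=s(-\lambda,1)+O(\omega).
\end{equation}
Let $d=O(s)$ solve $\gamma\nabla^2g(u)d=-F(u)$, and put $u':=u+d$ and $v':=v^+(u')$. Taylor's formula gives, with intermediate points $\zeta_k=O(s)$,
\[
v_1'=v_1-u_1-\tfrac1{12}d_1^2\cos\zeta_1=\lambda s+O(\omega),\qquad v_2'=-\tfrac1{12}d_2^2\cos\zeta_2=O(s^2).
\]
It follows that $u'=\lambda s(2,-\lambda)+O(\omega)$. In particular $u_1'>0$, so $d$ solves \eqref{eq:dir}. Moreover $d_2=-(2+\lambda^2)s+O(\omega)\ne0$, so $v_2'<0$. For our choice of $\xi$ and $s_0$, we have $\frac\lambda2s<v_1'<\frac{1+\lambda}2s$ and $|v_2'|<\xi v_1'$. This means $\Pi u'\in U$.

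Applying \eqref{eq:Fexample} to $u$ and to $\Pi u'$, we find
\[
\|F(u')\|/\|F(u)\|=\lambda+O(\xi+s_0)<\sqrt{1-2\sigma}.
\]
So the full step is accepted. By induction, all steps are full, $\Pi^ju^{(j)}\in U$, and the associated numbers $s_j$ tend to zero. For $j\ge1$ we have $\omega_j=O(s_j^2)$. Hence $s_{j+1}/s_j\to\lambda$ and $\|u^{(j)}\|/s_j\to\sqrt{4+\lambda^2}$, which proves the claim.
\end{proof}

\begin{remark}\label{rem:repair}
Both examples rest on indices with $v_k^-<u_k<v_k^+<0$. For them, \eqref{eq:dir} combines the increment $e_k$ of $v_k^+$ with the value $F_k=u_k$, whereas the proof of \cite[Theorem 14]{HR} treats $F_k$ as $v_k^+$. Such indices do not occur near a strictly complementary minimizer, so the conclusion of that theorem is unaffected there.

The defect disappears if $F_k(u)$ is replaced by $v_k^+$ and $v_k^-$, respectively, in the last two lines of \eqref{eq:dir}. This is the linearization used by Pang \cite{Pa91}. For $u$ near $u^*$, each component of $x=u+d-u^*$ then satisfies $x_k=0$ or $(\nabla^2g(u)x)_k=O(\|u-u^*\|^2)$. From $c_1\|x\|^2\le\langle x,\nabla^2g(u)x\rangle$ we obtain $\|x\|=O(\|u-u^*\|^2)$.

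The results of Section \ref{sec:global} remain valid for this variant. The indices in question do not occur in Lemma \ref{lem:chain}. In Lemma \ref{lem:scalar}, the bound $f(t)\ge(1-t)f$ and alternative (B) are unchanged for them. Alternative (A) becomes $e=-v^+$, in which case $Q\ge(d+mv^+)^2$ and $f(t)\le(1-t)v^+\le0$.
\end{remark}

\section{Conclusion}

For quadratic functionals, and up to the treatment of one kind of tie, the best dimension-free rate of the damped modified B-semismooth Newton method is $(\kappa-1)/(\kappa+1)$. A constant stepsize attains it. Neither a better line search in $(0,1]$, nor a larger parameter $\gamma$, nor switching to the unmodified direction improves the worst case. At degenerate minimizers, the method of \cite{HR} may converge only linearly already in two unknowns, and Remark \ref{rem:repair} shows how this can be avoided.

We have not determined the exact worst-case rate for a fixed parameter $\gamma\ne\gamma_*$. There, the upper bound of Lemma \ref{lem:descent} deteriorates with $\Lambda$, while the lower bound of Theorem \ref{th:lower} does not. The case of large $\gamma$, which performs well in the experiments of \cite{HR}, is of particular interest.

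\end{document}
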